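\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\operatorname{Pr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{Testing the equality of parameters when the samples\\ overlap in an unknown way}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional and nonparametric two-sample tests detect differences that are too small to be estimated. This paper studies how much of this advantage survives when two samples of size $n$ share up to $r$ units, and neither the shared units nor the dependence within them is known. Let $N=n^2/r$. For every bounded integral probability metric and unrestricted populations, the minimax separation is at least of the order of the worst-case error of an empirical measure based on $N$ observations, and it is of this order when $r=n$. The proof uses null and alternative mixtures under which the data have exactly the same law. For $d$-dimensional means with bounded coordinate moments, whose inner products have $L_q$ norm $O(\sqrt d)$, $q\ge2$, the squared minimax separation is of order $\sqrt d/n+\min\{d,\sqrt d\,N^{1/q}\}/N$, for all $d$, $r$ and large $n$. The second term disappears for symmetric populations and for location shifts. For smooth functions of $U$-statistics with $4q$ kernel moments and $d\le n$, a thresholded ANOVA-type statistic attains the same rate under the analogous condition on influence functions. If also $d\to\infty$, $d/n\to0$ and the covariance matrices are well conditioned, it has asymptotically exact level and loses no local power whenever the second term is negligible.
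\end{abstract}

\section{Introduction}

Tests for comparing populations usually assume either that the samples are independent or that their pairing is recorded. In anonymous repeated surveys, rotating panels and cohorts that recruit from a common source, neither assumption holds. This paper considers the null hypothesis $H_0:\theta_1=\cdots=\theta_k$, with $\theta_i\in\R^d$, when each sample is a random sample from its own population, but some unidentified units contribute to more than one sample.

For independent samples, a standard tool is the ANOVA-type statistic (ATS), the unstandardized quadratic form in the estimated contrasts \citep{Bai1996,Brunner1997,Chen2010}. \citet{Romero2026} developed it for smooth functions of $U$-statistics. They proved that its jackknife standardization is asymptotically normal when $d\to\infty$ and $d/n\to0$, under conditions on coordinate moments and covariance eigenvalues, and they named dependence between the samples as an open direction. Such statistics detect squared differences of order $\sqrt d/n$, although the squared estimation error is of order $d/n$. Similar gains of testing over estimation are central to nonparametric testing \citep{Ingster2003,Arias2018} and to testing on large alphabets \citep{Chan2014}. They rely on an accurate centering of the statistic, which overlap disturbs: the level of the ATS test can tend to one once the fraction of shared units is of larger order than $d^{-1/2}$.

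Data whose pairing has been lost are known as broken samples. \citet{DeGroot1980} and \citet{BaiHsing2005} studied inference on their dependence, and \citet{Wang2022} constructed two-sample tests for them. The closest work is that of \citet{Hang2026}. For bounded kernels, they show that tests valid under every coupling attain the minimax rate $n^{-1/2}$ in kernel mean distance. On finite alphabets and in smooth submodels, they also show that asymptotically exact calibration over common drifts and couplings forces trivial average power against opposite shifts. The dependence of the optimal rate on $d$, on the size of the overlap and on the metric is the subject of the present paper.

Our starting point also trades a common drift against opposite shifts, but through an identity that is exact for every sample size and every alphabet. With at most $r$ shared units, it turns the hypercubes used to bound estimation error from $N=n^2/r$ observations into lower bounds for testing. Hence, for $r=n$ and unrestricted populations, comparing the two empirical measures by the triangle inequality is rate optimal in every bounded integral probability metric. Under eigenvalue conditions alone, the same loss occurs for smooth functions of expectations of bounded kernels when $d\to\infty$ and $d\log d=o(n)$. There we locate the leading constant within a factor of two, and identify it for symmetric influence functions. For means with $d\log(2d)\le N$, a test that is valid under overlap suffers the loss even when the samples happen to be independent.

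The loss can be reduced if inner products between independent observations have light tails, because a shared unit is harmful only when it produces a large inner product. For means, we determine the minimax rate as a function of $n$, $d$, $r$ and these tails. For smooth functions of $U$-statistics with enough moments and $d\le n$, the polynomial-tail rates are attained by a correction of the ATS computed from the jackknife pseudovalues.

Section~\ref{sec:framework} describes the model. Section~\ref{sec:lower} gives the identity and the general lower bound. Section~\ref{sec:incdim} treats parameters of increasing dimension. Sections~\ref{sec:guidelines} and~\ref{sec:conclusions} contain practical guidelines and conclusions, and all proofs are in Section~\ref{sec:proofs}.

\section{Statistical framework}\label{sec:framework}

\subsection{Statistical formulation}

Fix $k\ge2$ and a constant $K\ge1$. For $i\in\{1,\ldots,k\}$, let $X_{i1},\ldots,X_{in_i}$ be a random sample from a distribution $P_i$ on a standard Borel space $E$, with $n/K\le n_i\le n$. The observations are partitioned into \emph{units}, each containing at most one observation from each sample. Different units are independent, and the joint law within each unit is arbitrary. Two observations in the same unit are \emph{linked}. The partition and the joint laws, together called the \emph{linkage}, are unknown. It is only known that there are at most $r$ links between any two samples, where $1\le r\le n$. Thus $r=n$ imposes no restriction on the number of links. We write
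\[
N=n^2/r .
\]
Two samples of size $n$, drawn separately from $N$ units, share $r$ units on average.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ applied to a matrix is the operator norm, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable.

\subsection{Parameters and their estimators}

As in \citet{Romero2026}, let $\theta(P)=f\{\eta(P)\}\in\R^d$, where $\eta(P)$ is a vector of expectations of symmetric kernels. Put $\theta_i=\theta(P_i)$ and $\widehat\theta_i=f(\widehat\eta_i)$, where $\widehat\eta_i$ is the vector of $U$-statistics of the $i$th sample.

\begin{assumption}\label{ass:smooth}
The kernels have degree at most $K$. Each component of $f$ depends on at most $K$ arguments and has continuous first and second partial derivatives bounded by $K$.
\end{assumption}

Let $\psi_P$ be the influence function of $\theta$ at $P$, and let $\Sigma(P)=\int\psi_P\psi_P^\top\,dP$. Write $\Sigma_i=\Sigma(P_i)$ and $\psi_{ij}=\psi_{P_i}(X_{ij})$. Let $\widehat\psi_{ij}$ be the jackknife pseudovalue $n_i\widehat\theta_i-(n_i-1)\widehat\theta_{i,(-j)}$, centered by its average over $j$, and let $\widehat\Sigma_i=(n_i-1)^{-1}\sum_j\widehat\psi_{ij}\widehat\psi_{ij}^\top$.

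Let $\theta$ and $\widehat\theta$ denote the stacked vectors, $C=(I_k-k^{-1}\mathbf 1_k\mathbf 1_k^\top)\otimes I_d$, and $\widehat\Sigma=\operatorname{diag}\{(n/n_i)\widehat\Sigma_i\}$. The ATS and its estimated mean and variance are
\[
Q_n=n\widehat\theta^\top C\widehat\theta,\qquad
\widehat\mu_n=\tr(\widehat\Sigma C),\qquad
\widehat\sigma_n^2=2\tr\{(\widehat\Sigma C)^2\}.
\]
The test of \citet{Romero2026} rejects when $(Q_n-\widehat\mu_n)/\widehat\sigma_n$ exceeds the normal quantile $z_{1-\alpha}$.

\subsection{Hypothesis and separation}

Except in Section~\ref{sub:ats}, we take $k=2$ and $n_1=n_2=n$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\cC$ be a class of pairs $(P_1,P_2)$ and let $D(P_1,P_2)$ be a discrepancy. The \emph{minimax separation} $\rho(n,r)$ is the infimum of the numbers $\rho>0$ for which some test rejects
\begin{itemize}
\item with probability at most $\alpha$ for all pairs in $\cC$ with $D=0$, and
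\item with probability at least $1-\beta$ for all pairs in $\cC$ with $D\ge\rho$,
\end{itemize}
under every linkage with at most $r$ links.

\section{Lower bounds under hidden overlap}\label{sec:lower}

\subsection{Two indistinguishable mixtures}

Let $A_\ell,B_\ell$, $\ell\in\{1,\ldots,m\}$, be arbitrary probability measures on $E$. For $\xi\in[-1,1]^m$, define
\[
U_\ell=\frac{A_\ell+B_\ell}{2},\qquad V_\ell=\frac{A_\ell-B_\ell}{2},\qquad
U=\frac1m\sum_{\ell=1}^mU_\ell,\qquad W_\xi=\frac1m\sum_{\ell=1}^m\xi_\ell V_\ell .
\]
Fix $x\in(0,1/4]$. For angles $\omega\in(-\pi,\pi]^m$, put
\begin{equation}\label{eq:xi}
\bar c=\frac1m\sum_{\ell=1}^m\cos\omega_\ell,\qquad G=1+x^2\bar c,\qquad
\xi_\ell=\frac{x\sqrt{1-3x}}{G}\sin\omega_\ell ,
\end{equation}
so that $|\xi_\ell|\le2x$. Define two measures on $E^2$ by
\begin{equation}\label{eq:coupling}
\begin{aligned}
\Pi^\pm_\omega={}&\frac{3x+x^2\bar c}{G}\,U\otimes U
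+\frac{1-3x}{Gm}\sum_{\ell=1}^m\bigl(U_\ell\otimes U_\ell\mp\cos\omega_\ell\,V_\ell\otimes V_\ell\bigr)\\
&+W_\xi\otimes U\pm U\otimes W_\xi .
\end{aligned}
\end{equation}
Let $\cL_n(\Pi)$ be the law of the two lists obtained by drawing $n$ independent pairs from $\Pi$ and shuffling each list separately.

\begin{theorem}\label{thm:identity}
The measure $\Pi^\pm_\omega$ is a probability measure with marginals $U+W_\xi$ and $U\pm W_\xi$. For all $n,m\ge1$, if $\omega$ has density proportional to $G^n$, then
\[
\E\,\cL_n(\Pi^+_\omega)=\E\,\cL_n(\Pi^-_\omega).
\]
\end{theorem}

In the first mixture the populations are identical, and the pairs tend to be negatively dependent. In the second, the populations differ by $2W_\xi$, and the pairs tend to be positively dependent. The proof equates averages over two families of circles, in the manner of the mean value theorem of \citet{Asgeirsson1937}.

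\subsection{Testing and estimation}

The family $\{U+W_\xi\}$ is a hypercube of the kind introduced by \citet{Assouad1983} for estimation. The next result makes it a lower bound for testing. Let $\epsilon_1,\ldots,\epsilon_m$ be independent uniform signs.

\begin{theorem}\label{thm:assouad}
Let $m\le N$. Suppose that $\cC$ contains all pairs $(U+W_\xi,U\pm W_\xi)$ with $\max_\ell|\xi_\ell|\le\sqrt{m/N}$, and that $D(P_1,P_2)=\|P_1-P_2\|_*$ for a seminorm $\|\cdot\|_*$. Then
\[
\rho(n,r)\ge c\,\sqrt{\frac mN}\;\E\Bigl\|\frac1m\sum_{\ell=1}^m\epsilon_\ell V_\ell\Bigr\|_* ,
\]
where $c>0$ depends only on $\alpha$ and $\beta$.
\end{theorem}

Let $\cF$ be a countable, uniformly bounded class of measurable functions. Put $\|\nu\|_\cF=\sup_{g\in\cF}|\int g\,d\nu|$ and $R_n(\cF)=\sup_P\E\|\widehat P_n-P\|_\cF$, where $\widehat P_n$ is the empirical measure of $n$ independent observations from $P$.

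\begin{corollary}\label{cor:ipm}
Let $\cC$ consist of all pairs of distributions and let $D=\|P_1-P_2\|_\cF$. With constants depending only on $\alpha$ and $\beta$,
\[
\rho(n,r)\ge c\,R_{\lfloor N\rfloor}(\cF),\qquad \rho(n,n)\asymp R_n(\cF).
\]
\end{corollary}

\begin{example}
For total variation on $S\ge2$ points, $\rho(n,n)\asymp\min\{1,\sqrt{S/n}\}$. Detecting a small fixed distance therefore takes of the order of $S$ observations, against $S^{2/3}$ for independent samples \citep{Chan2014}. For the Wasserstein distance of order one on $[0,1]^p$, with fixed $p\ge3$, the result of \citet{Dudley1969} gives $\rho(n,n)\asymp n^{-1/p}$.
\end{example}

\begin{example}
Consider densities on $[0,1]^p$ with H\"older norm of order $s$ at most $2$, and the $L_2$ distance. Divide the cube into $m=\lfloor N^{1/(2s+p)}\rfloor^p$ equal cells. Let $A_\ell$ and $B_\ell$ have densities $m(1\pm b_\ell)$ on the $\ell$th cell, where $b_\ell$ is a copy, shrunk to that cell, of a fixed small smooth bump with integral zero. Theorem~\ref{thm:assouad} gives $\rho(n,r)\ge c_{s,p}N^{-s/(2s+p)}$. For $r=n$, comparing two rate-optimal density estimators attains this bound. For independent samples the rate is $n^{-2s/(4s+p)}$ \citep{Arias2018}.
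\end{example}

\section{The increasing-dimension regime}\label{sec:incdim}

In this section $D=|\theta(P_1)-\theta(P_2)|$.

\subsection{Bounded covariance matrices}

An uncertain noise level is known to remove the advantage of quadratic statistics in Gaussian models \citep{Baraud2004}. Hidden overlap has the same effect, even when the covariance matrix of each population is almost known.

\begin{theorem}\label{thm:sharp}
Suppose that Assumption~\ref{ass:smooth} holds, that the kernels are bounded by $K$, and that $d\to\infty$ with $d\log d=o(n)$. Let $P_0$, which depends on $n$, satisfy $\|\Sigma(P_0)\|\le K$ and $\tau:=\tr\Sigma(P_0)\ge d/K$. Fix $\gamma>0$, and let $\cC$ consist of the pairs with $\|\Sigma(P_i)-\Sigma(P_0)\|\le\gamma$, $i\in\{1,2\}$. Then, for all large $n$,
\[
2\tau-\gamma d\;\le\; n\rho^2(n,n)\;\le\;4\tau+6\gamma d .
\]
If $\psi_{P_0}$ has a centrally symmetric distribution under $P_0$, the lower bound improves to $4\tau-\gamma d$. Moreover, $\rho^2(n,r)\asymp d/N$ whenever $r\ge n/\sqrt d$.
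\end{theorem}

One might hope for a test that keeps its level under overlap and regains the rate $\sqrt d/n$ when the samples are in fact independent. This is impossible.

\begin{theorem}\label{thm:adapt}
Let $\theta$ be the mean, and let $\cC$ consist of the pairs of distributions on $\{-1,1\}^d$ whose covariance eigenvalues lie in $[1/2,3/2]$. Suppose that $d\log(2d)\le N$. If a test has level $\alpha$ on $\cC$ under every linkage with at most $r$ links, then its power with independent samples is less than $1-\beta$ for some pair in $\cC$ with $D^2\ge c\,d/N$. Here $c>0$ depends only on $\alpha$ and $\beta$.
\end{theorem}

\subsection{Minimax rates for means}

Let $w:[2,\infty)\to(0,\infty]$ satisfy $w(p)\ge\sqrt p$ and $w(2)=\sqrt2$. Let $\cC(w)$ be the class of pairs of distributions on $\R^d$ whose centered coordinates have $L_4$ norm at most $K$, and for which
\begin{equation}\label{eq:tails}
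\bigl\|\langle X-\E X,\,X'-\E X'\rangle\bigr\|_p\le Kw(p)\sqrt d,\qquad p\ge2,
\end{equation}
whenever $X$ and $X'$ are independent and each has law $P_1$ or $P_2$. If all centered unit projections have $L_p$ norm at most $\kappa$, the left-hand side is at most $\kappa^2\sqrt d$. In particular, bounded eigenvalues give \eqref{eq:tails} for $p=2$. Define
\[
L(N)=\inf_{p\ge2}\,w(p)N^{1/p}.
\]

\begin{theorem}\label{thm:means}
Let $\theta$ be the mean and let $K$ exceed an absolute constant. The following statements hold for all $n\ge n_0$, $d\ge1$ and $1\le r\le n$, where $n_0$ and the implied constants depend only on $\alpha$, $\beta$ and $K$.
\begin{itemize}
\item[(a)] For the class $\cC(w)$,
\[
\rho^2(n,r)\asymp\frac{\sqrt d}{n}+\frac{\min\{d,\sqrt d\,L(N)\}}{N}.
\]
For $d\le n$, the lower bound already holds for populations with bounded coordinates and covariance eigenvalues in $[1/2,K]$.
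\item[(b)] Let $w(p)=\infty$ for $p>2$, and retain only the pairs in $\cC(w)$ for which the difference of independent observations from $P_1$ and $P_2$ is symmetric about its mean. Then $\rho^2(n,r)\asymp\sqrt d/n$.
\end{itemize}
\end{theorem}

If $w(p)=\sqrt p$ for $p\le q$ and $w(p)=\infty$ otherwise, then $L(N)\asymp N^{1/q}$ for fixed $q$. If $w(p)=\sqrt p$ for all $p$, then $L(N)\asymp\sqrt{\log N}$. Thus, for $r=n$, the squared separation is multiplied by $\min\{\sqrt d,n^{1/q}\}$ in the first case and by $\min\{\sqrt d,\sqrt{\log n}\}$ in the second. Part (b) covers location shifts and pairs of centrally symmetric populations, including normal populations with unequal covariance matrices.

\subsection{Thresholded ANOVA-type statistic}\label{sub:ats}

We return to $k$ samples and general parameters. For $\lambda\in(0,\infty]$, let $g_\lambda(t)=t\,\mathbb I(|t|>\lambda)$ and
\begin{equation}\label{eq:stat}
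Q_n^\lambda=Q_n-\widehat\mu_n+\frac nk\sum_{i\ne i'}\frac1{n_in_{i'}}\sum_{j=1}^{n_i}\sum_{j'=1}^{n_{i'}}
g_\lambda\bigl(\langle\widehat\psi_{ij},\widehat\psi_{i'j'}\rangle\bigr).
\end{equation}
The last term cancels the contribution of unusually large inner products between samples. It takes $O(n^2d)$ operations once the pseudovalues are available. Large inner products are also screened in robust mean testing \citep{Canonne2023}. Given $q\ge2$, we choose
\[
\lambda=\begin{cases}\sqrt d\,N^{1/q},&\text{if }N^{1/q}\le\sqrt d,\\ \infty,&\text{otherwise,}\end{cases}
\qquad\text{and write}\qquad
b_n=\frac rn\min\{d,\sqrt d\,N^{1/q}\}.
\]

\begin{theorem}\label{thm:ats}
Fix $q\ge2$. Suppose that Assumption~\ref{ass:smooth} holds, that $d\le n$, and that the centered kernels have $L_{4q}$ norm at most $K$ in every population. Suppose also that $\|\langle\psi_{P_i}(X),\psi_{P_{i'}}(X')\rangle\|_q\le K\sqrt d$ for all $i,i'$ and independent $X\sim P_i$, $X'\sim P_{i'}$. Let $\Delta_n=n|C\theta|^2$. The following statements hold under every linkage with at most $r$ links between any two samples.
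\begin{itemize}
\item[(a)] There are constants $M_1$, $M_2$ and $n_0$, depending only on $\alpha,\beta,k,q$ and $K$, such that, for $n\ge n_0$, the test that rejects when $Q_n^\lambda>M_1(\sqrt d+b_n)$ has level $\alpha$, and has power at least $1-\beta$ if $\Delta_n\ge M_2(\sqrt d+b_n)$.
\item[(b)] Suppose in addition that $d\to\infty$, that $d/n\to0$, that the eigenvalues of each $\Sigma_i$ lie in $[1/K,K]$, that $\Delta_n=O(\sqrt d)$, and that
\begin{equation}\label{eq:free}
r=o\bigl(\max\{n/\sqrt d,\;n^{(q-2)/(q-1)}\}\bigr).
\end{equation}
Then $(Q_n^\lambda-\Delta_n)/\widehat\sigma_n$ converges in distribution to $\mathcal N(0,1)$.
\end{itemize}
\end{theorem}

Under the conditions of part (b), the critical region
\begin{equation}\label{eq:test}
Q_n^\lambda/\widehat\sigma_n>z_{1-\alpha}
\end{equation}
has asymptotic level $\alpha$, and the same local power as the ATS has with independent samples. The range \eqref{eq:free} is optimal in order. Indeed, if $r$ is of larger order than the maximum in \eqref{eq:free}, Theorem~\ref{thm:means}(a) shows that no test for means attains the independent-sample rate under these conditions, for $K$ large.

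\begin{remark}\label{rem:known}
Two further facts follow from the proof of Theorem~\ref{thm:ats}. First, for two standard normal populations whose $r$ linked observations are opposite, the uncorrected ATS test has level tending to one if $d\to\infty$, $d/n\to0$ and $r\sqrt d/n\to\infty$. Second, if the links were known, summing the inner products in \eqref{eq:stat} over the linked pairs would give part (a) with $b_n=0$. The loss is thus caused by ignorance of the links.
\end{remark}

\section{Practical guidelines}\label{sec:guidelines}

These guidelines are based on the theory above; no simulations are reported. For the ATS, the relevant measure of overlap is $r\sqrt d/n$, which can be large even when the shared fraction $r/n$ is small. In that case, test \eqref{eq:test} is a suitable replacement if the inner products have enough moments for \eqref{eq:free} to hold. A bound on $r$ should come from the study design, since Theorem~\ref{thm:adapt} shows that adaptation to $r$ is impossible in general. Retaining an anonymous identifier for each unit restores the independent-sample rate in the setting of Theorem~\ref{thm:ats}.

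\section{Conclusions and future work}\label{sec:conclusions}

For unrestricted populations and bounded integral probability metrics, the advantage of two-sample testing over plug-in estimation vanishes under hidden pairing. For high-dimensional means, the part that survives is determined by $n^2/r$ and by the tails of the inner products, and all of it survives under symmetry.

Several questions remain. The classes in Theorem~\ref{thm:means} are defined through inner products, and we do not know whether the logarithmic loss is necessary for populations with sub-Gaussian projections. It would also be useful to treat nonlinear parameters with $d>n$, and hidden dependence within a sample.

\section{Proofs}\label{sec:proofs}

The letters $M$ and $c$ denote positive constants that may change from line to line. For finite signed measures $\nu$ on $E$ and $\Pi$ on $E^2$, and bounded measurable real functions $s,t$, write $\nu(s)=\int s\,d\nu$ and $\Pi(s,t)=\int s(y)t(y')\,d\Pi(y,y')$. The total variation norm is $\|\cdot\|_\TV$.

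Consider a finite signed measure on $E^n\times E^n$ that is invariant under separate permutations of the two lists. Its integral of $\prod_js_j(y_j)t_j(y'_j)$ is symmetric and multilinear in $(s_j)$ and in $(t_j)$. By polarization, the measure is determined by its \emph{generating function}, the integral of $\prod_js(y_j)t(y'_j)$. The generating function of $\cL_n(\Pi)$ is $\Pi(s,t)^n$. More generally, the symmetrized product of signed measures $\Pi_1,\ldots,\Pi_n$ has generating function $\prod_j\Pi_j(s,t)$ and norm at most $\prod_j\|\Pi_j\|_\TV$. For a probability measure $\Pi$, the law $\cL_n(\Pi)$ is an average over linkages, so error bounds valid under every linkage apply to it.

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Since $|V_\ell|\le U_\ell$, each summand in \eqref{eq:coupling} is nonnegative and $G|W_\xi|\le xU$. As $3x+x^2\bar c\ge2x$, it follows that $\Pi_\omega^\pm\ge0$. Each $V_\ell$ has total mass zero, which gives the stated marginals.

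Let $a^2=(1-3x)/m$, $b^2=x^2/m$, and $z_\ell^\pm(s)=bU(s)\pm\mathrm i\,aV_\ell(s)$, with $a,b>0$. Then
\[
z^+_\ell(s)z^\pm_\ell(t)=b^2U(s)U(t)\mp a^2V_\ell(s)V_\ell(t)+\mathrm i\,ab\{V_\ell(s)U(t)\pm U(s)V_\ell(t)\},
\]
and therefore
\[
G\,\Pi^\pm_\omega(s,t)=3xU(s)U(t)+a^2\sum_{\ell=1}^mU_\ell(s)U_\ell(t)
+\sum_{\ell=1}^m\operatorname{Re}\bigl\{e^{-\mathrm i\omega_\ell}z_\ell^+(s)z_\ell^\pm(t)\bigr\}.
\]
The numbers $z_\ell^+(t)$ and $z_\ell^-(t)$ have the same modulus. Hence, for independent uniform angles, the law of $G\,\Pi^\pm_\omega(s,t)$ does not depend on the sign. Equality of the $n$th moments reads
\[
\int\Pi^+_\omega(s,t)^n\,G^n\,d\omega=\int\Pi^-_\omega(s,t)^n\,G^n\,d\omega ,
\]
so the two mixtures have the same generating function.
\end{proof}

Before proving Theorem~\ref{thm:assouad}, we reduce partial overlap to complete overlap.

\begin{lemma}\label{lem:reduction}
For every $\alpha_0>0$ there is $M_0=M_0(\alpha,\beta,\alpha_0)\ge1$ with the following property. Suppose that a test for samples of size $n$ with at most $r$ links has error probabilities at most $\alpha$ and $\beta$ on given null and alternative sets of pairs. Then, for every integer $n'\ge M_0N$, some test for samples of size $n'$ with arbitrary linkage has both error probabilities at most $\alpha_0$ on these sets. The same holds if, for both tests, power is required only for independent samples.
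\end{lemma}

\begin{proof}
Let $\kappa=(1-\alpha-\beta)/4$, and let $J\le M_0$ be an integer. Since $N\ge n$, we can shuffle each list and take its first $J$ blocks of length $n$. Let $\phi_j\in[0,1]$ be the given test applied to the $j$th pair of blocks, and let $\bar\phi$ be the average of the $\phi_j$.

The expected number of links within a pair of blocks is at most $n^2/n'\le r/M_0$. By Markov's inequality, with probability at least $1-1/(\kappa M_0)$, at most $\kappa J$ pairs of blocks contain more than $r$ links. Given such shuffles, $\E\bar\phi\le\alpha+\kappa$ under the null and $\E\bar\phi\ge\alpha+3\kappa$ under the alternative.

Each unit affects at most two of the $\phi_j$. In their Hoeffding decompositions with respect to the units, each nonempty set of units thus occurs at most twice. Hence $\V(\sum_j\phi_j)\le2\sum_j\V(\phi_j)\le J/2$; this is the variance drop argument of \citet{Madiman2007}. The test that rejects when $\bar\phi>\alpha+2\kappa$ has error probabilities at most $1/(\kappa M_0)+1/(2J\kappa^2)$. Choose $J$ and then $M_0$ large.
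\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:assouad}]
Let $R$ be the expectation in the statement; we may assume that $R>0$. Take $\alpha_0=1/100$ in Lemma~\ref{lem:reduction} and $n'=\lceil M_0N\rceil$. Apply Theorem~\ref{thm:identity} with sample size $n'$ and $x=\sqrt{m/n'}/4$. All the resulting pairs belong to $\cC$.

Changing one angle changes $n'\log G$ by at most $2n'x^2/\{m(1-x^2)\}\le2/15$. The conditional density of each angle is therefore at least half the uniform density, and $\E|\sin\omega_1|\ge1/\pi$.

Let $S=\|m^{-1}\sum_\ell\sin\omega_\ell\,V_\ell\|_*$. The law of $\omega$ is invariant under permutations and sign changes of its coordinates, so Jensen's inequality gives $\E S\ge R/\pi$. The contraction principle and the inequality $\E\|\sum\epsilon_\ell v_\ell\|_*^2\le2(\E\|\sum\epsilon_\ell v_\ell\|_*)^2$ of \citet{Latala1994} give $\E S^2\le2R^2$. By the Paley--Zygmund inequality, $S\ge R/(2\pi)$ with probability at least $1/(8\pi^2)>1/80$. On this event, \eqref{eq:xi} gives
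\[
\|2W_\xi\|_*\ge xS/2\ge xR/(4\pi).
\]
Suppose that $\rho(n,r)<xR/(4\pi)$. The test in Lemma~\ref{lem:reduction} would reject with probability at most $1/100$ under the first mixture, and at least $0.99/80>1/100$ under the second. This contradicts Theorem~\ref{thm:identity}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ipm}]
Let $m=\lfloor N\rfloor$. For independent $Z_\ell,Z'_\ell\sim P$, symmetrization gives
\[
\E\|\widehat P_m-P\|_\cF\le\E\Bigl\|\frac1m\sum_\ell\epsilon_\ell(\delta_{Z_\ell}-\delta_{Z'_\ell})\Bigr\|_\cF .
\]
Hence there are point masses $A_\ell,B_\ell$ for which the expectation in Theorem~\ref{thm:assouad} is at least $R_m(\cF)/4$. This proves the lower bounds. Under any linkage, the distance between the two empirical measures differs from $D$ by at most $2R_n(\cF)$ in $L_1$. Rejecting when it exceeds $2R_n(\cF)/\alpha$ gives the upper bound.
\end{proof}

The next lemma concerns one sample at a time, so it is unaffected by the linkage. Let $\bar\psi_i=n_i^{-1}\sum_j\psi_{ij}$.

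\begin{lemma}\label{lem:pseudo}
Suppose that Assumption~\ref{ass:smooth} holds and that the centered kernels have bounded $L_{2p}$ norm, for a fixed $p\ge2$. For large $n$, every coordinate of $\widehat\theta_i-\theta_i-\bar\psi_i$ has $L_p$ norm at most $M/n$, and every coordinate of $\widehat\psi_{ij}-\psi_{ij}$ has $L_p$ norm at most $M/\sqrt n$.
\end{lemma}

\begin{proof}
A completely degenerate $U$-statistic of order $j$, with kernel bounded in $L_{2p}$, has $L_{2p}$ norm $O(n^{-j/2})$ \citep[Chapter~2]{Koroljuk1994}. For a scalar $U$-statistic $\widehat\eta$ of degree $b$, it follows that $\widehat\eta-\eta$ has norm $O(n^{-1/2})$ and differs from its linear part by $O(n^{-1})$. Taylor's formula gives the first claim.

Next, $\widehat\eta-\widehat\eta_{(-j)}=b(H_j-\widehat\eta)/(n_i-b)$, where $H_j$ is the average of the kernel over the tuples containing $j$. Given $X_{ij}$, this average is a $U$-statistic, so $\|H_j-\E(H_j\mid X_{ij})\|_{2p}=O(n^{-1/2})$. Taylor's formula and H\"older's inequality now show that every coordinate of $(n_i-1)(\widehat\theta_i-\widehat\theta_{i,(-j)})-\psi_{ij}$ has $L_p$ norm $O(n^{-1/2})$. Centering over $j$ adds a term of the same order.
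\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Step 1: Upper bound.} The vector $S=\sqrt n(\bar\psi_1-\bar\psi_2)$ is a sum of at most $2n$ independent centered vectors, each of squared length at most $Md/n$. Its covariance matrix is dominated by $2(\Sigma_1+\Sigma_2)$. Thus $\E|S|^2\le4\tau+4\gamma d$ and $\V(|S|^2)\le M(d+d^2/n)=o(d^2)$.

Let $v=\sqrt n(\theta_1-\theta_2)$. By Lemma~\ref{lem:pseudo}, $\sqrt n(\widehat\theta_1-\widehat\theta_2)=v+S+o_{\Prob}(1)$, and $\langle v,S\rangle=O_{\Prob}(|v|)$. These bounds are uniform over $\cC$ and over linkages. The test that rejects when $n|\widehat\theta_1-\widehat\theta_2|^2>4\tau+5\gamma d$ therefore has vanishing errors for $v=0$ against $|v|^2\ge4\tau+6\gamma d$.

\emph{Step 2: The mixtures.} Let $m=\lceil(nd\log d)^{1/2}\rceil$ and $x=(m/n)^{1/4}$. Then $d\log d=o(m)$, $x\to0$ and $R:=nx^2/m\to\infty$. Draw independent pairs $(Z_\ell,Z_\ell')$ from a coupling of $P_0$ with itself, and put $v_\ell=\psi_{P_0}(Z_\ell)-\psi_{P_0}(Z_\ell')$. The product coupling gives $\E|v_1|^2=2\tau$. In the symmetric case, we choose a coupling with $\psi_{P_0}(Z_\ell')=-\psi_{P_0}(Z_\ell)$, which gives $4\tau$. Given these points, apply Theorem~\ref{thm:identity} with $A_\ell=\delta_{Z_\ell}$ and $B_\ell=\delta_{Z'_\ell}$. Write $W=W_\xi$.

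Given the other angles, $\omega_\ell$ has density proportional to $\exp[-R\{1+O(x^2)\}(1-\cos\omega_\ell)]$. After rescaling by $\sqrt R$, dominated convergence shows that $\sqrt R\sin\omega_\ell$ has bounded conditional moments of every order and conditional second moment $1+o(1)$, uniformly in the other angles. In particular, the variables $R\sin^2\omega_\ell$ have covariances $o(1)$. Hence the variables $\zeta_\ell=\sqrt{n/m}\,\xi_\ell$ have bounded moments, and $m^{-1}\sum_\ell\zeta_\ell^2\to1$ in probability. Their signs are independent and uniform given their absolute values.

If $g$ is bounded and does not depend on $\omega$, then, for fixed $j$ and even $p$,
\begin{equation}\label{eq:multilinear}
\Bigl\|\int g\,dW^{\otimes j}\Bigr\|_p\le Mn^{-j/2}.
\end{equation}
Indeed, in the expansion of the $p$th moment only the $O(m^{jp/2})$ tuples in which every index is repeated contribute, and each contributes at most $M(mn)^{-jp/2}$.

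\emph{Step 3: Membership in $\cC$.} Each coordinate of $\psi_P(z)$ is a Lipschitz function of boundedly many integrals of bounded kernels against powers of $P$. Let $z$ be $Z_\ell$ or $Z'_\ell$. For $P=U$, discard from these integrals the fraction $O(1/m)$ of terms that repeat a pair or use the $\ell$th pair. What remains is a bounded $U$-statistic in the other pairs, whose conditional mean is the integral for $P_0$. Together with \eqref{eq:multilinear}, this gives
\begin{equation}\label{eq:influence}
\E\int|\psi_P-\psi_{P_0}|^2\,dU\le Md/m\to0,\qquad P\in\{U,\,U+W,\,U-W\}.
\end{equation}
Since $|\psi_{P_0}|^2\le Md$ and $d\log d=o(m)$, the matrix Bernstein inequality \citep{Tropp2012} gives $\|\int\psi_{P_0}\psi_{P_0}^\top dU-\Sigma(P_0)\|=o_{\Prob}(1)$. Finally, $|W|\le2xU$. Thus $\|\Sigma(U\pm W)-\Sigma(P_0)\|=o_{\Prob}(1)$.

\emph{Step 4: Separation.} By \eqref{eq:multilinear} and Taylor's formula, every coordinate of $\theta(U+W)-\theta(U-W)-2\int\psi_U\,dW$ has $L_2$ norm $O(1/n)$. Using \eqref{eq:influence} and the random signs, we obtain
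\[
\sqrt n\{\theta(U+W)-\theta(U-W)\}=m^{-1/2}\sum_\ell\zeta_\ell v_\ell+o_{\Prob}(1).
\]
In the squared length of the sum, the diagonal terms give $\E|v_1|^2+o_{\Prob}(d)$. The off-diagonal part has second moment at most $M\E\langle v_1,v_2\rangle^2\le Md$. So, with probability tending to one, the null and alternative pairs lie in $\cC$, and the latter has $nD^2\ge\E|v_1|^2-\gamma d$. Since $\alpha<1-\beta$, Theorem~\ref{thm:identity} gives both lower bounds.

\emph{Step 5: General $r$.} Lemma~\ref{lem:reduction} and the bound just proved, for sample size $\lceil M_0N\rceil$, give $\rho^2(n,r)\ge cd/N$. Theorem~\ref{thm:ats}(a) with $q=2$, proved independently below, gives $\rho^2(n,r)\le M(\sqrt d/n+d/N)$. The second term dominates when $r\ge n/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
By Lemma~\ref{lem:reduction}, it suffices to rule out a test with error probabilities $1/10$ for samples of size $\lceil M_0N\rceil$, with arbitrary linkage under the null. Denote this size by $n$. Let $m$ be the power of two in $(d,2d]$. By enlarging $M_0$, we can make $1/n$ and $me^{-n/m}$ as small as we wish.

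\emph{Step 1: The mixtures.} Let $z_1,\ldots,z_m\in\{-1,1\}^d$ be the rows formed by $d$ nonconstant columns of the Sylvester--Hadamard matrix. Thus $\sum z_\ell=0$ and $\sum z_\ell z_\ell^\top=mI_d$. We work on $\{1,\ldots,m\}$ and read $\ell$ as $z_\ell$ in the first sample and as $-z_\ell$ in the second. Let $U$ be uniform, let $a=1/100$, and put
\[
\Lambda=\frac1m\sum_\ell\delta_{(\ell,\ell)}-U\otimes U,\qquad
W=\Bigl(\frac a{nm}\Bigr)^{1/2}\sum_\ell g_\ell(\delta_\ell-U),
\]
where $g\sim\mathcal N_m(0,I_m)$. The null mixture uses
\[
\Pi_0=(U+W)\otimes(U-W)+a\Lambda ,
\]
under which both means equal $\int z\,dW$.

Let $\Gamma_j$ denote a gamma variable with shape $j$ and scale one, and let $\Gamma=\Gamma_{n+1}$ be independent of $g$. On $\{\Gamma\ge n/2\}$, let $g'$ be standard normal and jointly normal with $g$ given $\Gamma$, with cross-covariance $(n/\Gamma-1)I_m$. Define $W'$ from $g'$. The alternative mixture uses the product
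\[
\Pi_1=(U+W)\otimes(U+W')
\]
on this event. Given $\Gamma$, its difference of means is $\mathcal N_d(0,2aI_d/\Gamma)$. Hence, with probability at least $1/2$, we have $\Gamma\ge n/2$ and $D^2\ge cd/n$. For the moment, $\Pi_0$ and $\Pi_1$ are signed measures.

\emph{Step 2: Positivity.} Let $B=\sum_\ell\{|W(\{\ell\})|-1/(2m)\}_+$, and define $B'$ from $W'$. If $B=B'=0$, then $\Pi_0$ and $\Pi_1$ are probability measures. Their marginals lie between $U/2$ and $3U/2$, so they give pairs in $\cC$.

In general, clipping the atoms of $W$ at $\pm1/(2m)$ makes $\Pi_0$ nonnegative and changes it by at most $3B+B^2$ in norm. Since $\Pi_0$ has mass one, $\|\Pi_0\|_\TV\le e^{6B}$. Likewise, $\|U\pm W\|_\TV\le e^{2B}$. The triangle inequality and Jensen's inequality for the average of the $g_\ell$ give
\[
12nB\le24\sqrt{an/m}\,\sum_\ell(|g_\ell|-b)_+\le b\sum_\ell(|g_\ell|-b)_+,\qquad b=\tfrac14\sqrt{n/(am)} .
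\]
Now $\E e^{b(|g_1|-b)_+}\le1+2e^{-b^2/2}$ and $b^2/2\ge n/m$. Therefore $\E e^{12nB}\le2$ and $\Prob(B>0)\le2me^{-n/m}$. By the Cauchy--Schwarz inequality, discarding the events $\{B>0\}$ and $\{B'>0\}$ changes each mixture by at most $M(me^{-n/m})^{1/2}$ in norm.

\emph{Step 3: Comparison.} Write $(n)_j=n!/(n-j)!$. For jointly normal $Y,Y'$ with fixed means and variances, $\E(YY')^n$ is a polynomial in their covariance, with $j$th derivative $(n)_j^2\,\E(YY')^{n-j}$ \citep{Price1958}. Given $\Gamma$, the covariance of $W(s)$ and $W'(t)$ exceeds that of $W(s)$ and $-W(t)$ by $a\Lambda(s,t)/\Gamma$. Moreover,
\[
(n)_j\,\E\{\Gamma^{-j}\,\mathbb I(\Gamma\ge n/2)\}=\Prob(\Gamma_{n+1-j}\ge n/2).
\]
By Taylor's formula, the alternative mixture has generating function
\[
\sum_{j=0}^n\binom nj\{a\Lambda(s,t)\}^j\,\Prob(\Gamma_{n+1-j}\ge n/2)\,
\E\bigl[\{(U+W)(s)\,(U-W)(t)\}^{n-j}\bigr].
\]
The null mixture has the same generating function without the probability factors. We have $\|\Lambda\|_\TV\le2$ and, by Chernoff's bound, $\Prob(\Gamma_{n+1-j}<n/2)\le e^{n/2}2^{j-n-1}$. The two signed mixtures therefore differ in norm by at most $\{\sqrt e\,(1+4a)/2\}^n\le0.86^n$.

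After the events in Step 2 are discarded, the mixtures are arbitrarily close and have mass arbitrarily close to one. A test with the required properties would reject with probability at most $1/10$ under one and at least $2/5$ under the other, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:means}]
\emph{Step 1: Lower bounds.} The bound $\sqrt d/n$ is classical for independent samples. For (a), let $P_1$ be uniform on $\{-1,1\}^d$, and let $P_2$ be the product distribution on this cube with means $b\epsilon_1,\ldots,b\epsilon_d$, where $b^2=c/(n\sqrt d)$. The likelihood ratio of the mixture has second moment at most $\cosh^d(nb^2)\le e^{c^2/2}$, which suffices for small $c$. For (b), the same calculation applies to normal populations with identity covariance.

For the second term in (a), let $m=\lfloor N\rfloor$ and $a^2=\min\{1,L(N)/\sqrt d\}$. There are $z_1,\ldots,z_m\in\{-1,1\}^d$ such that
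\[
\frac1{m^2}\sum_{\ell\ne\ell'}\exp\frac{\langle z_\ell,z_{\ell'}\rangle^2}{4d}\le5,\qquad
\Bigl\|\frac1m\sum_\ell z_\ell z_\ell^\top\Bigr\|\le M(1+d/m).
\]
Indeed, independent uniform points satisfy each inequality with probability at least $2/3$, by Markov's inequality and by \citet[Theorem~4.4.5]{Vershynin2018}, respectively.

Let $A_\ell$ and $B_\ell$ be the laws of $Y\pm az_\ell$, where $Y$ is uniform on the cube. For independent $X,X'\sim U$,
\[
\|\langle X,X'\rangle\|_p\le M\sqrt{pd}+a^2d\,m^{-1/p}\le Mw(p)\sqrt d .
\]
Every $U+W_\xi$ is at most $2U$, and centering multiplies this norm by at most four. So the pairs in Theorem~\ref{thm:assouad} lie in $\cC(w)$. If $d\le n$, their covariance eigenvalues lie in $[1,M]$. For $\|\nu\|_*=|\int y\,d\nu(y)|$, the expectation in that theorem is at least $a\sqrt{d/(2m)}$. Hence $\rho^2(n,r)\ge ca^2d/N$, as required.

\emph{Step 2: The test.} Let $\varphi$ be the odd function with $\varphi'(y)=\min\{1,(2-|y|)_+\}$. Put $\varphi_\lambda(y)=\lambda\varphi(y/\lambda)$ and $\varphi_\infty(y)=y$. Let $T$ be the average of
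\[
\varphi_\lambda\bigl(\langle X_{1i}-X_{2j},\,X_{1i'}-X_{2j'}\rangle\bigr)
\]
over $i\ne i'$ and $j\ne j'$. Let $M_1$ be a large constant. In (a), take $\lambda=M_1\sqrt d\,L(N)$ if $L(N)\le\sqrt d$, and $\lambda=\infty$ otherwise. In (b), take $\lambda=M_1\sqrt d$. Put $\lambda_*=\lambda$ if $\lambda<\infty$, and $\lambda_*=d$ otherwise. Let $\rho_*^2$ be the claimed rate, $\delta=\theta_1-\theta_2$ and $\Delta=|\delta|^2$.

Call a quadruple \emph{good} if it involves four distinct units. The other quadruples form a fraction at most $4/N$, and each has expected absolute value at most $\min\{2\lambda,\Delta+Md\}$. For a good quadruple, let $Y,Y'$ be the two centered differences, which are independent. The argument of $\varphi_\lambda$ is
\[
y=\Delta+t+u+u',\qquad t=\langle Y,Y'\rangle,\quad u=\langle\delta,Y\rangle,\quad u'=\langle\delta,Y'\rangle .
\]
We have $\|t\|_p\le4Kw(p)\sqrt d$. Put $s=4K\sqrt{2d}$. Since $\|t\|_2$ is the Frobenius norm of the covariance matrix of $Y$, we get $\E t^2\le s^2$ and $\E u^2\le\Delta s$. Note that $s/\lambda\le M/M_1$.

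\emph{Step 3: The case $\Delta\le\lambda/4$.} In (a), put $H=y$, so that $\E H=\Delta$ and $\E(H\mid Y)=\Delta+u$. If $\lambda=\infty$, then $H=\varphi_\lambda(y)$. Otherwise, choose $p$ with $w(p)N^{1/p}\le2L(N)$. For large $M_1$, this gives $\E\{|t|\,\mathbb I(|t|>\lambda/4)\}\le\lambda/(4N)$. If $|y|>\lambda$, the largest of $|t|,|u|,|u'|$ exceeds $\lambda/4$ and is at least $|y|/4$. Therefore
\[
\E|\varphi_\lambda(y)-H|\le\lambda/N+32\Delta s/\lambda .
\]

In (b), put $H=\varphi_\lambda(y)$. By symmetry, $\E\varphi_\lambda(t)=\E\{\varphi_\lambda'(t)(u+u')\}=0$. Taylor's formula gives $|\E\varphi_\lambda(y-\Delta)|\le\Delta s/\lambda$. The increment $\varphi_\lambda(y)-\varphi_\lambda(y-\Delta)$ lies in $[0,\Delta]$ and equals $\Delta$ when $|y-\Delta|\le\lambda/2$. Hence $|\E H-\Delta|\le M\Delta s/\lambda$, by Chebyshev's inequality. Also $\E\{\varphi_\lambda(t+u')\mid Y\}=0$, so $|\E(H\mid Y)|\le|\Delta+u|$.

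In both cases, $\V(H)\le s^2+2\Delta s$, and the conditional mean of $H$ given one unit has second moment at most $\Delta^2+\Delta s$. The fraction of pairs of good quadruples sharing one unit is $O(1/n)$, and the fraction sharing at least two is $O(1/n^2)$. Consequently,
\[
\E|T-\Delta|\le M\Bigl(\frac sn+\sqrt{\frac{\Delta s}{n}}+\frac\Delta{\sqrt n}+\frac{\Delta s}\lambda+\frac{\lambda_*}N\Bigr)
\le\frac{\beta\Delta}4+M_2\rho_*^2,
\]
if $M_1$ and $n_0$ are large. Here $M_2$ depends on $M_1$ but not on $n_0$. By Markov's inequality, rejecting when $T>M_2\rho_*^2/\alpha$ gives level $\alpha$, and gives power at least $1-\beta$ when $\Delta\le\lambda/4$ and $\Delta/\rho_*^2$ is large enough.

\emph{Step 4: The case $\Delta>\lambda/4$.} For a good quadruple, $\Prob(y<\Delta/2)\le Ms/\lambda$. For large $M_1$ and $n_0$, with probability at least $1-\beta$, a fraction at least $0.99$ of the quadruples are therefore good and satisfy $y\ge\Delta/2$. Their terms are at least $\lambda/8$, and all terms are at least $-2\lambda$. Thus $T\ge\lambda/10$. Since $\rho_*^2\le2\lambda/n$, this exceeds the critical value for large $n_0$.
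\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ats}]
\emph{Step 1: Decomposition.} Let $\bar\psi$ be the stacked vector of the $\bar\psi_i$. Expand $n\bar\psi^\top C\bar\psi$ as a sum over ordered pairs of observations, and let $S$ be the part coming from different units. By Lemma~\ref{lem:pseudo}, the diagonal part differs from $\widehat\mu_n$ by $O(d/\sqrt n)$ in $L_1$. For a pair from different samples, write $t=\langle\psi_{ij},\psi_{i'j'}\rangle$ and $\widehat t=\langle\widehat\psi_{ij},\widehat\psi_{i'j'}\rangle$. The same lemma gives, for every $\lambda$,
\begin{equation}\label{eq:expansion}
Q_n^\lambda=\Delta_n+2n\theta^\top C\bar\psi+S+B+R,\qquad
\E|R|\le M\bigl(d/\sqrt n+\sqrt{\Delta_nd/n}\bigr),
\end{equation}
where
\[
B=\frac nk\sum_{i\ne i'}\frac1{n_in_{i'}}\sum_{j,j'}\bigl\{g_\lambda(\widehat t\,)-t\,\mathbb I(\text{the pair is linked})\bigr\}.
\]

\emph{Step 2: The term $B$.} Lemma~\ref{lem:pseudo} with $p=2q$ and H\"older's inequality give $\|\widehat t-t\|_q\le Md/\sqrt n\le M\sqrt d$, whatever the linkage. If $\lambda=\infty$, only the $O(r)$ linked pairs contribute to $B$, each with $\E|t|\le Md$. If $\lambda=\sqrt d\,N^{1/q}$, a linked pair satisfies
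\[
\E|g_\lambda(\widehat t\,)-t|\le\lambda+\E|\widehat t-t|\le M\lambda ,
\]
and an unlinked pair satisfies
\[
\E|g_\lambda(\widehat t\,)|\le\lambda^{1-q}\,\E|\widehat t\,|^q\le M\lambda/N .
\]
In both cases, $\E|B|\le Mb_n$.

\emph{Step 3: Part (a).} Grouped by unordered pairs of units, $S$ is a sum of $O(n^2)$ orthogonal terms, each with second moment at most $Md/n^2$. Hence $\E S^2\le Md$. The linear term in \eqref{eq:expansion} has second moment at most $M\Delta_n\max_i\|\Sigma_i\|$, and $\|\Sigma_i\|\le(\tr\Sigma_i^2)^{1/2}\le K\sqrt d$. Thus
\[
\E|Q_n^\lambda-\Delta_n|\le M\bigl\{\sqrt d+b_n+(\Delta_n\sqrt d)^{1/2}\bigr\},
\]
and Markov's inequality proves (a).

\emph{Step 4: Part (b).} Condition \eqref{eq:free} is equivalent to $b_n=o(\sqrt d)$ and implies $r=o(n)$. The linear term is now $O_{\Prob}(d^{1/4})$, so \eqref{eq:expansion} gives $Q_n^\lambda-\Delta_n=S+o_{\Prob}(\sqrt d)$.

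Replace all linked observations by independent copies, and let $S'$ be the corresponding off-diagonal sum for the resulting independent samples. Only $O(rn)$ of the orthogonal terms in either sum are affected, so $\E(S-S')^2\le Mdr/n=o(d)$.

Let $\sigma_n$ be defined as $\widehat\sigma_n$, with $\Sigma_i$ in place of $\widehat\Sigma_i$. Then $\sigma_n^2\asymp d$. For independent samples with bounded coordinate fourth moments, eigenvalues bounded away from zero and infinity, convergent sample size ratios, $d\to\infty$ and $d/n\to0$, the ratio $S'/\sigma_n$ is asymptotically standard normal \citep[Step~4 in the proof of Theorem~2]{Romero2026}. We apply this along subsequences on which the ratios converge. By Lemma~\ref{lem:pseudo}, every entry of $\widehat\Sigma_i-\Sigma_i$ has $L_2$ norm $O(n^{-1/2})$. The triangle inequality for the Frobenius norm gives $\widehat\sigma_n-\sigma_n=O_{\Prob}(d/\sqrt n)=o_{\Prob}(\sqrt d)$, which proves (b).

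\emph{Step 5: Remark~\ref{rem:known}.} In the normal example, take $n_1=n_2=n$ and $\lambda=\infty$ in \eqref{eq:expansion}. Then $nB$ has a $\chi^2_{rd}$ distribution, and all other terms are $O_{\Prob}(\sqrt d)$. If the links are known and $g_\lambda(\widehat t\,)$ is replaced by $\widehat t\,\mathbb I(\text{the pair is linked})$, then $\E|B|\le M\sqrt d$, and Step 3 applies with $b_n=0$.
\end{proof}

\end{document}
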